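\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Irms}{I_{\mathrm{rms}}}
\newcommand{\Iwc}{I_{\mathrm{wc}}}

\begin{document}
\title{Optimal Approximate Private Inference\\ in Quantized Models at Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
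In information-theoretic private inference, a server publishes a query about its $n$ quantized weights, and a user replies with $\ell$ linear measurements of its data. From these the server recovers the inner product of the weights and the data.

Deng and Raviv showed that the query may leak less if an error $\epsilon$ is tolerated. They asked to close the gap between their scheme and their lower bound, and to extend the bound to $\ell\ge n/\log n$.

We answer both questions for all $\ell$ and all $\epsilon^2\le\delta_0(n-\ell)$, where $\delta_0>0$ is an absolute constant. For $\pm1$ weights we determine the optimal leakage to within one bit for root-mean-square error, and to within $O(\log n)$ bits for worst-case error. It is attained by a linear-time scheme which doubles the known privacy gain when $\ell$ is linear in $n$ and the relative error vanishes. We also determine the optimal leakage rate at small error for every finite set of weight values and every i.i.d.\ prior.
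\end{abstract}

\begin{IEEEkeywords}
Information-theoretic privacy, private computation, Brascamp--Lieb inequality.
\end{IEEEkeywords}

\section{Introduction}
When a trained model is offered as a service, its owner wants to keep the weights secret, and its clients want the same for their data. Cryptographic solutions to this problem abound (e.g.,~\cite{cryptonets,secureml}), but they are costly and rest on hardness assumptions.

Raviv, Bitar and Yaakobi~\cite{RBY} proposed an information-theoretic alternative for models with $\pm1$ weights. They isolated the first step of inference, an inner product between $n$ weights and a real data vector. If the user discloses $\ell$ linear measurements of the data, then computing this product exactly costs the server $n-\ell$ bits of information about the weights. Ref.~\cite{DRBR} extends the exact theory to larger alphabets and to several inner products.

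Deng and Raviv~\cite{DR} went below $n-\ell$ by allowing an error. Their server splits the coordinates into $\ell$ equal blocks and flips a few random weights before forming its query. They also gave a lower bound, which misses their scheme by roughly $\ell\log n$ bits for constant error. To our knowledge, these are the best published results on the approximate problem.

We determine the optimal leakage whenever the relative error is below a constant. It turns out that equal blocks are not the right choice. For $\ell<n/2$, the server should spend all measurements but one on \emph{pairs} of coordinates, and the last one on all remaining coordinates together. A related structure is optimal for every finite alphabet and every i.i.d.\ prior. Most of the work goes into the converse, which is a sharp bound on a Gaussian-weighted count of the quantized vectors near an arbitrary subspace.

Section~\ref{sec:prelim} defines the problem and recalls earlier results. Section~\ref{sec:scheme} gives the scheme, and Section~\ref{sec:lower} shows that it is optimal (Theorem~\ref{thm:main}). Section~\ref{sec:general} treats general alphabets (Theorem~\ref{thm:general}). The counting bound is proved in the appendices.

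\section{Preliminaries}\label{sec:prelim}
\subsection{Problem statement and previous work}
Let $\Sigma\subset\bR$ be finite with $|\Sigma|\ge2$, and let $\mu$ be a distribution with support $\Sigma$. The server's vector $\bw\in\Sigma^n$ is a realization of $W$, whose entries are i.i.d.\ with law $\mu$. Unless stated otherwise, $\Sigma=\{\pm1\}$ and $\mu$ is uniform. The user has $\bx\in\bR^n$.

The server publishes a $d$-bit query $\bq$, a realization of a possibly randomized function $Q$ of $W$. The query determines vectors $\bv_1,\dots,\bv_\ell\in\bR^n$, whose span we call $R_\bq$, and the user returns the numbers $\bv_i\bx^\intercal$. The server's estimate of $\bw\bx^\intercal$ is an arbitrary function of $\bw$, $\bq$ and these numbers. As in~\cite{RBY,DR}, the \textbf{publication cost} is $d$, the \textbf{server-privacy} is the leakage $I(W;Q)$, and the \textbf{user-privacy} is $\ell$.

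Let $\operatorname{err}(\bw,\bq)$ be the supremum of the absolute estimation error over $\norm{\bx}_2\le1$. A protocol has \emph{worst-case error} $\epsilon$ if $\operatorname{err}(W,Q)\le\epsilon$ always, and \emph{rms error} $\epsilon$ if $\E\operatorname{err}(W,Q)^2\le\epsilon^2$. The infima of $I(W;Q)$ under these requirements are denoted by $\Iwc(n,\ell,\epsilon)$ and $\Irms(n,\ell,\epsilon)$. Clearly $\Irms\le\Iwc$.

\begin{theorem}[{\cite[Thms.~2--4]{DR}}]\label{thm:DR}
Suppose that $\ell$ divides $n$, that a Hadamard matrix of order $\ell$ exists, and that $h\le n/2$. There is a protocol with $d=n-\ell$, worst-case error $2\sqrt{h(1-h/n)}$, and leakage $n-\ell-\log|\Gamma|$, where $\Gamma$ is a certain subset of a Hamming ball of radius $h$. Conversely, every protocol with linear decoding and worst-case error $\epsilon$ satisfies
\begin{equation}\label{eq:DR}
I(W;Q)\ge n-\log\Bigg(2\sum_{j<\ell}\binom{n-1}{j}\cdot\sum_{j\le\epsilon^2(\ln n+1)}\binom nj\Bigg).
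\end{equation}
\end{theorem}

\subsection{Mathematical background}
Vectors are rows, $\oplus$ is the entrywise product of sign vectors, $d_2$ is Euclidean distance, $x_+=\max\{x,0\}$, and $H_b$ is the binary entropy function. Information is measured in bits through Section~\ref{sec:lower}, and in nats afterwards.

We use three standard facts; see~\cite{CT} for the first two. By the nonnegativity of relative entropy, a random variable $U$ on a finite set and a real function $\varphi$ on that set satisfy
\begin{equation}\label{eq:gibbs}
\ln2\cdot H(U)+\E\varphi(U)\le\ln\textstyle\sum_u e^{\varphi(u)},
\end{equation}
with equality when the law of $U$ is proportional to $e^\varphi$. Next, let $\mathsf h$ be differential entropy in nats, let $\bxi$ have finite second moments, and let $\bz$ be an independent standard Gaussian vector. De Bruijn's identity, with the score written as a conditional expectation, reads
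\begin{equation}\label{eq:debruijn}
\tfrac{d}{ds}\mathsf h(\bxi+\sqrt s\,\bz)=\tfrac1{2s}\,\E\norm{\E[\bz\mid\bxi+\sqrt s\,\bz]}_2^2 .
\end{equation}
Finally, let $\chi_0=1,\ \chi_1(z)=z,\ \chi_2,\dots$ be the orthonormal Hermite basis. If $z,z'$ are jointly Gaussian standard variables with correlation $\rho$, then $\E\chi_r(z)\chi_{r'}(z')$ equals $\rho^r$ for $r=r'$ and vanishes otherwise.

\section{Better Privacy by Pairing Coordinates}\label{sec:scheme}
\subsection{Overview}
One flipped weight in a block of size $k$ adds $4(1-1/k)$ to the squared error. This is almost $4$ in a long block, but only $2$ in a pair. The scheme of~\cite{DR} cannot exploit this, since its blocks are equal and it flips fewer than half of the entries of each. We use as many pairs as possible, and we combine the random flips of~\cite{DR} with the random key protocol of~\cite{DRBR}, which needs no Hadamard matrix.

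For $1\le\ell<n$ put
\[
n_1=\min\{\ell,n-\ell\},\qquad n_2=(n-2\ell)_+ ,
\]
so that $n_1+n_2=n-\ell$. Partition $[n]$ into blocks $S_1,\dots,S_\ell$ as follows. If $\ell<n/2$, take $\ell-1$ pairs and one \emph{long block} of size $n_2+2$. Otherwise, take $n-\ell$ pairs and $2\ell-n$ singletons. The \emph{leader} of $S_i$ is $j_i=\min S_i$.

\subsection{A technical lemma}
The following lemma shows that nonlinear decoding does not help.
\begin{lemma}\label{lem:distance}
Every decoder satisfies $\operatorname{err}(\bw,\bq)\ge d_2(\bw,R_\bq)$. Equality holds for the estimate $\bw'\bx^\intercal$, where $\bw'$ is the orthogonal projection of $\bw$ on $R_\bq$.
\end{lemma}
\begin{proof}
Assume $\bw\ne\bw'$. The inputs $\bx=\pm(\bw-\bw')/\norm{\bw-\bw'}_2$ both give the all-zero answer, whereas $\bw\bx^\intercal=\pm d_2(\bw,R_\bq)$. On one of them the error is at least $d_2(\bw,R_\bq)$. The second claim is the Cauchy--Schwarz inequality.
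\end{proof}

\subsection{The algorithm}
Let $\bg\in\{\pm1\}^n$ be a random vector, independent of $W$, which equals $1$ at all leaders. Its law is specified below.
\begin{enumerate}
\item The server draws $\bg$ and defines $\bu$ by $\bu|_{S_i}=w_{j_i}\cdot(\bw\oplus\bg)|_{S_i}$. It publishes the $n-\ell$ entries of $\bu$ outside the leaders; the others equal $1$.
\item The user lets $\bv_i$ agree with $\bu$ on $S_i$ and vanish elsewhere, and returns $\bv_i\bx^\intercal$ for $i\in[\ell]$.
\item The server outputs $\sum_i|S_i|^{-1}(\bw\bv_i^\intercal)(\bv_i\bx^\intercal)$.
\end{enumerate}

For fixed $\bg$ the query is uniform, and for fixed $\bw$ it determines $\bg$. Further, the $\bv_i$ are orthogonal, and $\bw\bv_i^\intercal=\pm(|S_i|-2e_i)$, where $e_i$ counts the flips (entries $-1$) of $\bg$ in $S_i$. Hence, by Lemma~\ref{lem:distance},
\begin{equation}\label{eq:merit}
I(W;Q)=n-\ell-H(\bg),\qquad \operatorname{err}(\bw,\bq)^2=\sum_{i=1}^\ell4e_i\Big(1-\frac{e_i}{|S_i|}\Big).
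\end{equation}
For equal blocks the second formula is~\cite[Lemma~4]{DR}.

\begin{theorem}\label{thm:scheme}
Let $0\le p\le\frac12$, $0\le p'\le\frac14$ and $\epsilon^2=2n_1p+4n_2p'(1-p')$, and put $I_0=n-\ell-n_1H_b(p)-n_2H_b(p')$. The algorithm achieves rms error $\epsilon$ with leakage at most $I_0+1$, and worst-case error $\epsilon$ with leakage at most $I_0+O(\log n)$.
\end{theorem}
\begin{proof}
Let $n_1'\in\{n_1-1,n_1\}$ be the number of pairs. Flip the second entry of each pair with probability $p$, and each of the last $n_2$ entries of the long block with probability $p'$, all independently. Then $H(\bg)=n_1'H_b(p)+n_2H_b(p')$, and each pair adds $2p$ to the expected squared error. In the long block,
\[
\E e_i^2=n_2p'(1-p')+n_2^2p'^2\ge n_2(n_2+2)p'^2 ,
\]
so this block adds at most $4n_2p'(1-p')$. This proves the first claim.

For the second, flip uniformly chosen subsets of these two sets of positions, of sizes $h_1$ and $h_2$. By~\eqref{eq:merit},
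\begin{equation}\label{eq:fixed}
I(W;Q)=n-\ell-\log\left[\binom{n_1'}{h_1}\binom{n_2}{h_2}\right],\qquad
\operatorname{err}^2=2h_1+4h_2\Big(1-\frac{h_2}{n_2+2}\Big).
\end{equation}
Take $h_1=\lfloor n_1'p\rfloor$ and $h_2=(\lfloor n_2p'\rfloor-1)_+$. If $h_2>0$, the last term in~\eqref{eq:fixed} is at most $4h_2(1-h_2/n_2)+\frac12$. This is at most $4n_2p'(1-p')$, as $4x(1-x/n_2)$ has slope at least $2$ on $[0,n_2/4]$. Finally, $\log\binom Nj\ge NH_b(x)-O(\log(N+1))$ whenever $|j-Nx|\le2$.
\end{proof}

The publication cost is $n-\ell$, as in~\cite{DR}. If efficiency is not required, it can be lowered to $I_0+O(\log n)$ with a deterministic query. Indeed, let $\cS$ be the set of sign vectors within distance $\epsilon$ of the subspace of vectors that are constant on each block. The proof shows that $\log|\cS|\ge n-I_0-O(\log n)$. By a union bound, $\lceil n2^n/|\cS|\rceil$ random shifts $\cS\oplus\bu$ cover $\{\pm1\}^n$ with positive probability. Fixing such a cover, the server publishes the index of a shift which contains $\bw$.

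\section{A Matching Lower Bound}\label{sec:lower}
We state the tools for a general $\Sigma$. Fix $\beta>0$ and multipliers $\omega_a\in(0,1]$, $a\in\Sigma$, with $\max_a\omega_a=1$. For an affine subspace $R\subseteq\bR^n$ let
\[
Z(R)=\sum_{\bw\in\Sigma^n}e^{-\beta d_2(\bw,R)^2}\prod_{i=1}^n\omega_{w_i}.
\]

\begin{lemma}\label{lem:converse}
Every protocol with rms error $\epsilon$ satisfies
\[
\ln2\cdot H(W|Q)\le\beta\epsilon^2-n\sum_a\mu_a\ln\omega_a+\sup_{\dim R=\ell}\ln Z(R).
\]
\end{lemma}
\begin{proof}
Apply~\eqref{eq:gibbs} to $W$ given $Q=\bq$, with $\varphi(\bw)=\sum_i\ln\omega_{w_i}-\beta d_2(\bw,R_\bq)^2$. Enlarging $R_\bq$ to dimension $\ell$ can only increase $Z$. Now average over $\bq$ and use Lemma~\ref{lem:distance}.
\end{proof}

Let $f(y)=\sum_a\omega_ae^{-\beta(y-a)^2}$ and $F=\max f$, and set
\begin{equation}\label{eq:three}
\psi(0)=\ln F,\qquad
\psi(\tfrac12)=\tfrac12\ln\sum_{a,b}\omega_a\omega_be^{-\beta(a-b)^2/2},\qquad
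\psi(1)=\ln\sum_a\omega_a .
\end{equation}
These are the values of $\frac1n\ln Z$ for the best point of $\bR$, for the diagonal of $\bR^2$, and for $\bR$ itself. Let $\bar\psi$ be the least concave function on $[0,1]$ which is at least $\psi$ at $0,\frac12,1$. The next theorem says that for large $\beta$, no subspace does better than products of these three.

\begin{theorem}\label{thm:count}
For every $\Sigma$ and $\tau\in(0,1]$ there is $\beta_0$ with the following property. If $\beta\ge\beta_0$ and $\min_a\omega_a\ge\tau$, then for all $n$ and $\ell$, every $\ell$-dimensional affine subspace $R$ of $\bR^n$ satisfies
\[
\ln Z(R)\le n\,\bar\psi(\ell/n).
\]
\end{theorem}

It is essential that $\beta_0$ does not depend on $n$. For sign vectors, letting $\beta\to\infty$ recovers Odlyzko's observation~\cite{Odlyzko} that $R$ contains at most $2^\ell$ of them.

The proof is in Appendix~\ref{app:count}, and it draws on work about volumes of sections of the cube. Following Ball~\cite{Ball}, we apply the geometric Brascamp--Lieb inequality to an integral over $R$. This alone is not sharp, so we keep the deficit in the heat-flow proof of its entropy form~\cite{CLL,CCE} and distribute it over pairs of coordinates. The strategy of comparing deficit and excess pair by pair is that of Vu Khac Ky~\cite{Vu}, who used it, together with the minor inequality~\eqref{eq:minor}, to find the maximal sections of the cube. His deficit estimate concerns slabs and is proved by transport. We need one for Gaussian mixtures, and obtain it from a Hermite expansion, a tool which also appears in the stability theory of Brascamp--Lieb inequalities~\cite{Ammari}.

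Returning to uniform $\pm1$ weights, define
\[
G(n,\ell,\epsilon)=\max\big\{n_1H_b(p)+n_2H_b(p'):\ p,p'\in[0,\tfrac12],\ \ 2n_1p+4n_2p'(1-p')\le\epsilon^2\big\}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $\delta_0>0$ such that for all $1\le\ell<n$ and $0<\epsilon^2\le\delta_0(n-\ell)$, with $G=G(n,\ell,\epsilon)$,
\begin{align*}
n-\ell-G&\le\Irms(n,\ell,\epsilon)\le n-\ell-G+1,\\
n-\ell-G&\le\Iwc(n,\ell,\epsilon)\le n-\ell-G+O(\log n).
\end{align*}
Both upper bounds are achieved by the algorithm of Section~\ref{sec:scheme}.
\end{theorem}
\begin{proof}
Take $\omega\equiv1$, and let $\beta\ge\beta_0$, where we may assume $\beta_0\ge1$. The function $f(y)=2e^{-\beta(y^2+1)}\cosh(2\beta y)$ is maximized at the unique positive root $y_0$ of $y=\tanh(2\beta y)$, and $y_0\ge\frac12$. Thus $F\le1+e^{-2\beta}$, which means that $\psi(0)+\psi(1)\le2\psi(\frac12)$. So $\bar\psi$ interpolates the values~\eqref{eq:three}, and Theorem~\ref{thm:count} becomes
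\begin{equation}\label{eq:binary}
Z(R)\le2^\ell(1+e^{-2\beta})^{n_1}F^{n_2}.
\end{equation}

Put $p=1/(1+e^{2\beta})$ and $p'=(1-y_0)/2=1/(1+e^{4\beta y_0})\le\frac14$. Both are continuous in $\beta$ and vanish as $\beta\to\infty$. Let $\delta_0$ be the value of $\min\{2p,4p'(1-p')\}$ at $\beta_0$. Since $n_1+n_2=n-\ell$, we can choose $\beta\ge\beta_0$ so that $2n_1p+4n_2p'(1-p')=\epsilon^2$.

A sign which is negative with probability $x$ has variance $4x(1-x)$. Therefore~\eqref{eq:gibbs} gives, for all $x\in[0,1]$,
\[
\ln2\cdot H_b(x)-2\beta x\le\ln(1+e^{-2\beta}),\qquad
\ln2\cdot H_b(x)-4\beta x(1-x)\le\ln f(1-2x)\le\ln F,
\]
with equality at $x=p$ and at $x=p'$, respectively. It follows that $(p,p')$ attains the maximum defining $G$, and that
\[
G\ln2=\beta\epsilon^2+n_1\ln(1+e^{-2\beta})+n_2\ln F .
\]
Lemma~\ref{lem:converse} and~\eqref{eq:binary} now give $H(W|Q)\le\ell+G$, which proves the lower bounds. The upper bounds follow from Theorem~\ref{thm:scheme}.
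\end{proof}

Since $d\ge I(W;Q)$, the covering argument of Section~\ref{sec:scheme} shows that the optimal publication cost is also $n-\ell-G+O(\log n)$. We now evaluate $G$ in the two regimes of vanishing relative error that are discussed in~\cite{DR}.

\begin{corollary}\label{cor}
Let $n\to\infty$. The following hold for both $\Iwc$ and $\Irms$.
\begin{enumerate}[label=(\roman*)]
\item If $h$ is a fixed positive integer, $\epsilon=2\sqrt h$ and $\ell\le n/3$, the optimal leakage is $n-\ell-h\log\max\{n,\ell^2\}+O_h(1)$.
\item If $h\to\infty$, $h=o(n)$, $\epsilon=2\sqrt{h(1-h/n)}$ and $\Omega(n)\le\ell\le n/2$, it is $n-\ell-(2+o(1))\,h\log(n/h)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For a feasible $(p,p')$ write $x=n_1p$ and $y=n_2p'$, and note that $x+y\le2h$.

In (i), $x/2+y\le h+O_h(1/n)$, and the objective is at most $x\log\ell+y\log n+O(1)$. Hence $G\le h\log\max\{n,\ell^2\}+O_h(1)$. For achievability use~\eqref{eq:fixed}, with $(h_1,h_2)=(2h,0)$ if $\ell^2>n$ and $(0,h)$ otherwise.

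In (ii), the choice $p'=0$ and the concavity of $H_b$ give $\ell H_b(\frac{\epsilon^2}{2\ell})\le G\le(n-\ell)H_b(\frac{2h}{n-\ell})$. Both sides are $(2+o(1))h\log(n/h)$, which dominates $\log n$.
\end{proof}

In case (i) with $\ell=n^{1-\gamma}$, Ref.~\cite{DR} places the leakage roughly between $n-\ell\log n-4h\log^2n$ and $n-\ell-h\log n$. The upper estimate is thus the truth if and only if $\gamma\ge\frac12$. In case (ii), the gain in Theorem~\ref{thm:DR} is $\log|\Gamma|\le(1+o(1))h\log(n/h)$, asymptotically at most half of the optimum.

For large $n$, the range of Theorem~\ref{thm:main} also contains all parameters for which~\eqref{eq:DR} exceeds one bit. Outside this range, either $\ell\ge n/2$ and the first sum in~\eqref{eq:DR} is at least $2^{n-2}$, or $\epsilon^2>\delta_0n/2$ and the second sum is $2^n$.

\section{Arbitrary Alphabets and Priors}\label{sec:general}
Now let $\Sigma$ and $\mu$ be arbitrary. A weight may be approximated by a published constant, share an answer with one other weight, or have an answer of its own. We describe each option by a \emph{profile}, which lists the law of an entry and, per entry, the number of answers, the squared error and the hidden entropy:
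\[
\big(\mu_U,\,0,\,\operatorname{Var}U,\,H(U)\big),\qquad
\Big(\tfrac{\mu_U+\mu_{U'}}2,\,\tfrac12,\,\tfrac14\E(U-U')^2,\,\tfrac12H(U,U')\Big),\qquad
\big(\mu_U,\,1,\,0,\,H(U)\big).
\]
Here $(U,U')$ is any $\Sigma^2$-valued random variable, with marginals $\mu_U,\mu_{U'}$. Let $\cK$ be the convex hull of all profiles. It is compact and does not depend on $n$. Define
\[
\Lambda(\lambda,\delta)=\max\{\eta:\ (\mu,\lambda,\delta',\eta)\in\cK\text{ for some }\delta'\le\delta\}.
\]

\begin{theorem}\label{thm:general}
For all $\Sigma$, $\mu$ and $\lambda\in(0,1)$ there is $\delta_1>0$ such that, for $0<\delta\le\delta_1$,
\[
\lim_{n\to\infty}\tfrac1n\Irms(n,\lfloor\lambda n\rfloor,\sqrt{\delta n})
=\lim_{n\to\infty}\tfrac1n\Iwc(n,\lfloor\lambda n\rfloor,\sqrt{\delta n})
=H(\mu)-\Lambda(\lambda,\delta).
\]
\end{theorem}
\begin{proof}
\emph{Converse.} By~\eqref{eq:gibbs} and $\operatorname{Var}U=\min_y\E(U-y)^2$, the maximum of $\eta-\beta\delta'+\sum_a\mu'_a\ln\omega_a$ over profiles $(\mu',c,\delta',\eta)$ with a given $c\in\{0,\frac12,1\}$ is $\psi(c)$. Its maximum over the points of $\cK$ with second coordinate $\lambda$ is therefore $\bar\psi(\lambda)$. The minimax theorem on this compact convex set gives
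\begin{equation}\label{eq:dual}
\Lambda(\lambda,\delta)=\inf_{\beta,\omega}\Phi(\beta,\omega),\qquad
\Phi(\beta,\omega)=\beta\delta+\bar\psi(\lambda)-\textstyle\sum_a\mu_a\ln\omega_a .
\end{equation}
The normalization $\max\omega_a=1$ is harmless, since scaling $\omega$ does not change $\Phi$.

We claim that for small $\delta$ the infimum may be restricted to the range of Theorem~\ref{thm:count}. As $\bar\psi\ge0$ and $\Lambda\le\ln|\Sigma|$, the inequality $\Phi\le\Lambda+1$ forces $\min\omega_a\ge\tau$ for some $\tau=\tau(\mu)>0$. Let $\beta_0$ correspond to this $\tau$, and put $\Lambda_0=\inf_\omega[\lambda\psi(1)-\sum_a\mu_a\ln\omega_a]$.

For fixed $\omega$ and $\beta\to\infty$ we have $\psi(0)\to0$ and $\psi(\frac12)\to\frac12\ln\sum\omega_a^2\le\frac12\psi(1)$. So $\bar\psi(\lambda)\to\lambda\psi(1)$, and $\limsup_{\delta\to0}\Lambda(\lambda,\delta)\le\Lambda_0$. On the other hand, if $\beta\le\beta_0$ and $\min\omega_a\ge\tau$, then
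\[
\Phi\ge\Lambda_0+(1-\lambda)\psi(0)\ge\Lambda_0+(1-\lambda)\ln\big(1+\tau e^{-\beta_0\operatorname{diam}(\Sigma)^2}\big).
\]
This proves the claim. Lemma~\ref{lem:converse}, Theorem~\ref{thm:count} and~\eqref{eq:dual} yield $\limsup\frac1nH(W|Q)\le\Lambda(\lambda,\delta)$.

\emph{Achievability.} Since $\Lambda$ is concave in $\delta$, it is continuous for $\delta>0$. So it suffices to achieve the rate $H(\mu)-\eta$ whenever $(\mu,\lambda,\delta',\eta)\in\cK$ and $\delta'<\delta$. Write this point as a finite convex combination of profiles with coefficients $\alpha_j>0$. Split $[n]$ into groups of even sizes $\alpha_jn-O(1)$, and fix the $O(1)$ leftover entries to some symbol.

Define an affine subspace $R$ as follows. On a group of the first kind all entries equal $\E U$, on one of the second kind they are equal in pairs, and on one of the third kind they are free. Rounding the sizes down suitably, we have $\dim R\le\lfloor\lambda n\rfloor-1$. Let $\cS$ consist of the vectors whose entries (or pairs) in each group have a prescribed empirical law within $O(1/n)$ of that of $U$ (or $(U,U')$). Then $\ln|\cS|=n\eta-O(\ln n)$, and $d_2(\cdot,R)^2\le n\delta'+O(1)$ on $\cS$. Moreover, $\cS$ lies in a single type class $\mathcal T$, of type $\mu+O(1/n)$.

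With probability $1-o(1)$, the server can turn $\bw$ into some $\tilde\bw\in\mathcal T$ by changing at most $n^{2/3}$ entries. It then publishes a coordinate permutation $\sigma$, uniform among those with $\sigma\tilde\bw\in\cS$, and the user answers along a basis of the linear span of $\sigma^{-1}R$. The error is at most $\sqrt{n\delta'+O(1)}+O(n^{1/3})\le\sqrt{n\delta}$ for large $n$. In the remaining case the server publishes $\bw$ and the user returns $\bw\bx^\intercal$.

Given $\tilde\bw$, the permutation is uniform on a fraction $|\cS|/|\mathcal T|$ of all permutations. Hence
\[
I(W;Q)\le\ln2+\ln(|\mathcal T|/|\cS|)+o(1)\cdot n\ln|\Sigma|=n(H(\mu)-\eta)+o(n).\qedhere
\]
\end{proof}

The thresholds $\delta_0$ and $\delta_1$ come from a compactness argument, and we have not estimated them. The optimal leakage for larger errors remains open.

\begin{thebibliography}{99}
\bibitem{Ammari} B. Ammari, ``Sharp quantitative stability of extremizable Brascamp--Lieb inequalities,'' arXiv:2611.39551, 2026.
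\bibitem{Ball} K. Ball, ``Volumes of sections of cubes and related problems,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~1376, Springer, 1989.
\bibitem{CCE} E. A. Carlen and D. Cordero-Erausquin, ``Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities,'' \emph{Geom. Funct. Anal.}, vol.~19, 2009.
\bibitem{CLL} E. A. Carlen, E. H. Lieb, and M. Loss, ``A sharp analog of Young's inequality on $S^N$ and related entropy inequalities,'' \emph{J. Geom. Anal.}, vol.~14, 2004.
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{DRBR} Z. Deng, V. Ramkumar, R. Bitar, and N. Raviv, ``Private inference in quantized models,'' arXiv:2311.13686, 2023.
\bibitem{DR} Z. Deng and N. Raviv, ``Approximate private inference in quantized models,'' in \emph{Proc. IEEE ISIT}, 2023; arXiv:2305.03801.
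\bibitem{cryptonets} R. Gilad-Bachrach \emph{et al.}, ``CryptoNets: Applying neural networks to encrypted data with high throughput and accuracy,'' in \emph{Proc. ICML}, 2016.
\bibitem{secureml} P. Mohassel and Y. Zhang, ``SecureML: A system for scalable privacy-preserving machine learning,'' in \emph{Proc. IEEE Symp. Security and Privacy}, 2017.
\bibitem{Odlyzko} A. M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{J. Combin. Theory Ser. A}, vol.~47, 1988.
\bibitem{RBY} N. Raviv, R. Bitar, and E. Yaakobi, ``Information theoretic private inference in quantized models,'' in \emph{Proc. IEEE ISIT}, 2022.
\bibitem{Vu} Vu Khac Ky, ``Maximal sections of the cube,'' arXiv:2611.30144, 2026.
\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{thm:count}}\label{app:count}
Scaling $\Sigma$ and $R$ by $t$ and $\beta$ by $t^{-2}$ changes neither side of the inequality. We may thus assume that the least distance between points of $\Sigma$ is $2$. For $k,c>0$ let
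\[
T(k)=\sqrt{k\beta/\pi}\int_\bR(f/F)^k,\qquad \psi(c)=\ln F+c\ln T(1/c).
\]
This agrees with~\eqref{eq:three} at $c=\frac12$ and $c=1$. Let $\nu_c$ be the law with density proportional to $f^{1/c}$.

For a real random variable $V$ with law $\nu$, an independent standard Gaussian $z$, and $v>0$, put
\[
m_r(\nu,v)=\E\big[\chi_r(z)\,\E[z\mid V+\sqrt v\,z]\big].
\]
Note that $v(1-m_1(\nu,v))$ is the minimum mean squared error in estimating $V$ from $V+\sqrt v\,z$.

\subsection{The deficit as a sum over pairs}
Let $P$ be the orthogonal projection on the linear subspace parallel to $R$, and let $c_i=P_{ii}$. Then
\begin{equation}\label{eq:degree}
\sum_ic_i=\ell,\qquad\sum_{j\ne i}P_{ij}^2=c_i(1-c_i).
\end{equation}
Sums over $i<j$ will run over pairs with $P_{ij}\ne0$, for which $c_i,c_j\in(0,1)$. For such pairs let $\rho_{ij}=P_{ij}/\sqrt{c_ic_j}$. The $2\times2$ principal minors of $I-P$ are nonnegative, so
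\begin{equation}\label{eq:minor}
c_i+c_j-1\le c_ic_j(1-\rho_{ij}^2)\le2(1-|\rho_{ij}|).
\end{equation}

Integrating $e^{-\beta\norm{\mathbf y-\bw}_2^2}$ over $\mathbf y\in R$ and summing over $\bw$ gives
\begin{equation}\label{eq:integral}
Z(R)=(\beta/\pi)^{\ell/2}\int_R\prod_if(y_i)\,d\mathbf y .
\end{equation}
Let $\mathbf Y$ be a random point of $R$ with density proportional to this integrand. Let $D_i$ be the relative entropy of the law of $Y_i$ with respect to $\nu_{c_i}$, and write $m_{r,i}=m_{r,i}(s)=m_r(\text{law of }Y_i,\,sc_i)$. Define
\[
\Delta_{ij}=D_i+D_j+\frac12\int_0^\infty\Big[(m_{1,i}-m_{1,j})^2+(1-|\rho_{ij}|)\sum_{r\ge2}(m_{r,i}^2+m_{r,j}^2)\Big]\frac{ds}s .
\]

\begin{lemma}\label{lem:deficit}
For all $\beta$ and $\omega$, $\ \ln Z(R)\le\sum_i\psi(c_i)-\sum_{i<j}P_{ij}^2\Delta_{ij}$.
\end{lemma}
\begin{proof}
A coordinate with $c_i=0$ is constant on $R$, and one with $c_i=1$ is free. Either kind splits off from~\eqref{eq:integral} as a factor of at most $e^{\psi(c_i)}$. So assume that $0<c_i<1$ for all $i$.

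Let $\bxi\in\bR^\ell$ represent $\mathbf Y$ in orthonormal coordinates on $R$; its law is a finite Gaussian mixture. There are unit vectors $\bu_i\in\bR^\ell$ such that $Y_i-\sqrt{c_i}\,\xi_i$ is constant, where $\xi_i=\bxi\bu_i^\intercal$, and $P_{ij}=\sqrt{c_ic_j}\,\bu_i\bu_j^\intercal$. By the definitions,
\begin{align*}
\ln Z(R)&=\tfrac\ell2\ln\tfrac\beta\pi+\mathsf h(\bxi)+\textstyle\sum_i\E\ln f(Y_i),\\
\psi(c_i)-c_iD_i&=\tfrac{c_i}2\ln\tfrac\beta\pi+c_i\mathsf h(\xi_i)+\E\ln f(Y_i).
\end{align*}
Let $\bz$ be an independent standard Gaussian vector in $\bR^\ell$, let $z_i=\bz\bu_i^\intercal$, and put
\[
\mathcal D(s)=\textstyle\sum_ic_i\mathsf h(\xi_i+\sqrt s\,z_i)-\mathsf h(\bxi+\sqrt s\,\bz).
\]
Subtracting the two identities gives
\begin{equation}\label{eq:identity}
\textstyle\sum_i\psi(c_i)-\ln Z(R)=\sum_ic_iD_i+\mathcal D(0).
\end{equation}
Each entropy in $\mathcal D(s)$ lies between that of the noise and that of the Gaussian with the same covariance. Since $\sum c_i=\ell$, it follows that $\mathcal D(s)\to0$ as $s\to\infty$.

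Fix $s$. Let $\hat z_i=\E[z_i\mid\xi_i+\sqrt s\,z_i]$, and set $\mathbf a=\sum_ic_i\hat z_i\bu_i$ and $\mathbf b=(\sqrt{c_i}\,\hat z_i)_{i=1}^n$. As $\mathbf a$ is a function of $\bxi+\sqrt s\,\bz$,
\[
\E\norm{\E[\bz\mid\bxi+\sqrt s\,\bz]}_2^2\ge2\,\E\,\bz\mathbf a^\intercal-\E\norm{\mathbf a}_2^2
=2\,\E\norm{\mathbf b}_2^2-\E\,\mathbf bP\mathbf b^\intercal .
\]
By~\eqref{eq:debruijn}, $-2s\mathcal D'(s)\ge\E\,\mathbf b(I-P)\mathbf b^\intercal$. This quadratic form is convex, so it does not increase in expectation when $\mathbf b$ is replaced by $\E[\mathbf b\mid\bz]$. The $i$th entry of the latter depends on $z_i$ alone, and equals $\sqrt{c_i}\sum_{r\ge1}m_{r,i}\chi_r(z_i)$. The Hermite relations and $c_i=\sum_jP_{ij}^2$ give
\[
-2s\mathcal D'(s)\ge\sum_{r\ge1}\sum_{i<j}P_{ij}^2\big(m_{r,i}^2+m_{r,j}^2-2\rho_{ij}^{r-1}m_{r,i}m_{r,j}\big).
\]
The bracket equals $(m_{1,i}-m_{1,j})^2$ for $r=1$, and is at least $(1-|\rho_{ij}|)(m_{r,i}^2+m_{r,j}^2)$ for $r\ge2$. Integrate over $s$, substitute in~\eqref{eq:identity}, and use $\sum_ic_iD_i\ge\sum_{i<j}P_{ij}^2(D_i+D_j)$.
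\end{proof}

\subsection{Comparing the deficit with the excess}
Suppose that the theorem fails for some $\Sigma$ and $\tau$. Then there is a sequence of counterexamples $(\beta,\omega,n,R)$ with $\beta\to\infty$ and $\omega\to\omega^*$. From here on, limits and the word ``eventually'' refer to this sequence. Constants denoted by $C$, or implicit in $O(\cdot)$, do not vary along it. Let $\nu_*$ be the uniform law on $\Sigma$. The next two lemmas are proved in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:T}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $F\to1$, and $T(k)\to\sum_a(\omega_a^*)^k$ with all derivatives, uniformly on compact subsets of $(0,\infty)$.
\item If $\omega^*\equiv1$ and $c$ stays in a compact subset of $(0,\infty)$, then $\nu_c\to\nu_*$ weakly, and $\int(\ln f)^4d\nu_c$ stays bounded.
\item Eventually $T(k)\le T(2)$ for all $k\ge2$.
\item Eventually there is a finite set $\cY\subset\bR$, with gaps at least $\frac32$, such that $\int d_2(y,\cY)^4d\nu_c(y)\le C(c/\beta)^2$ for all $c>0$.
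\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:pair}
If $\omega^*\equiv1$, then eventually all pairs with $P_{ij}\ne0$ and $\max\{c_i,c_j\}\ge\frac12$ satisfy
\[
B_{ij}\triangleq(c_i-c_j)^2+(c_i+c_j-1)_+\le C\Delta_{ij}.
\]
\end{lemma}

The function $\bar\psi$ is affine on $[0,\frac12]$ and on $[\frac12,1]$. Let $L$ be the affine function which agrees with it on one of these intervals that contains $\ell/n$. Then $L\ge\bar\psi$ on $[0,1]$, and $\sum_iL(c_i)=n\bar\psi(\ell/n)$. Put $\phi(c)=\frac{\psi(c)-L(c)}{c(1-c)}$. Since $\psi\le L$ at $0$ and $1$, Lemma~\ref{lem:deficit} and~\eqref{eq:degree} give
\begin{equation}\label{eq:final}
\ln Z(R)-n\bar\psi(\ell/n)\le\sum_{i<j}P_{ij}^2\big(\phi(c_i)+\phi(c_j)-\Delta_{ij}\big).
\end{equation}
We show that eventually no summand is positive, which is a contradiction. For $0<c\le\frac12$, Lemma~\ref{lem:T}(iii) gives
\[
\psi(c)\le\ln F+c\ln T(2)=(1-2c)\psi(0)+2c\,\psi(\tfrac12)\le L(c).
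\]
Thus $\phi\le0$ on $(0,\frac12]$.

Suppose first that $\omega^*\not\equiv1$. The limit of $T$ has a negative derivative on $[1,2]$, so $T$ is eventually decreasing there. Hence $T(k)\le T(1)$ for all $k\ge1$, that is, $\psi(c)\le(1-c)\psi(0)+c\,\psi(1)\le L(c)$. So $\phi\le0$ on $(0,1)$, and we are done because $\Delta_{ij}\ge0$.

Suppose now that $\omega^*\equiv1$. By Lemma~\ref{lem:T}(i), both $\psi$ and $L$ converge to $c\ln|\Sigma|$ in $C^2[\frac14,1]$. Together with $\psi(1)\le L(1)$, this yields a positive $\gamma=o(1)$ such that
\[
\phi\le\gamma\ \text{ on }(0,1),\qquad|\phi'|,|\phi''|\le\gamma\ \text{ on }[\tfrac14,\tfrac34].
\]
It remains to consider pairs with, say, $c_i>\frac12$ and $c_j\le c_i$. If both lie in $[\frac14,\frac34]$, then Taylor's formula and $\phi\le0$ on $(0,\frac12]$ give
\[
\phi(c_i)+\phi(c_j)\le2\phi\big(\tfrac{c_i+c_j}2\big)+\tfrac\gamma4(c_i-c_j)^2\le\gamma B_{ij}.
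\]
Otherwise $c_i-c_j\ge\frac14$ or $c_i+c_j-1\ge\frac14$, so $\phi(c_i)+\phi(c_j)\le2\gamma\le32\gamma B_{ij}$. By Lemma~\ref{lem:pair}, eventually $32\gamma B_{ij}\le\Delta_{ij}$ for all these pairs, and the right side of~\eqref{eq:final} is not positive. This proves Theorem~\ref{thm:count}.\hfill$\square$

\section{Omitted proofs}\label{app:omitted}
\begin{proof}[Proof of Lemma~\ref{lem:T}]
Write $f_a(y)=\omega_ae^{-\beta(y-a)^2}$, $p_a=f_a/f$, and $J_a=[a-\frac14,a+\frac14]$. Note that $F\ge1$. On $J_a$ we have $f_b/f_a\le\tau^{-1}e^{-3\beta}$ for $b\ne a$. Outside $J=\bigcup_aJ_a$ we eventually have $f(y)\le e^{-\beta d_2(y,\Sigma)^2/2}$. Consequently,
\begin{equation}\label{eq:local}
f=(1+O(e^{-3\beta}))f_a\ \text{ on }J_a,\qquad
\sqrt{k\beta/\pi}\int_{\bR\setminus J}f^k\le\sqrt2\,|\Sigma|\,e^{-k\beta/32}\quad(k>0).
\end{equation}

(i), (ii). From~\eqref{eq:local} we get $F\to1$, the locally uniform convergence of $T$, and the weak convergence of $\nu_c$. The function $T(k)/\sqrt k$ is analytic for $\operatorname{Re}k>0$, and is bounded in modulus by its value at $\operatorname{Re}k$. By Vitali's theorem on analytic functions, its derivatives converge as well. Its fourth derivative divided by its value is $\int(\ln(f/F))^4d\nu_{1/k}$, which is therefore bounded.

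(iv). We have $(\ln f)''=-2\beta+4\beta^2\operatorname{Var}$, where $\operatorname{Var}$ is the variance of the distribution $(p_a(y))_{a\in\Sigma}$. Hence $(\ln f)''\ge-2\beta$ everywhere, and expanding at a global maximizer gives $T(k)\ge1$. On $J_a$ the variance is $O(e^{-3\beta})$. So if $y_a$ maximizes $f$ over $J_a$, then
\begin{equation}\label{eq:peak}
f(y)\le f(y_a)\,e^{-\beta(1-\gamma')(y-y_a)^2}\ \text{ on }J_a,\qquad\gamma'=O(\beta e^{-3\beta}).
\end{equation}
Let $\cY=\{y_a\}_{a\in\Sigma}$. Outside $J$ we have $d_2(y,\cY)\le2d_2(y,\Sigma)$. Thus $f(y)/F\le e^{-\beta d_2(y,\cY)^2/8}$ for all $y$. The density of $\nu_{1/k}$ is then at most $\sqrt{k\beta/\pi}\,e^{-k\beta d_2(y,\cY)^2/8}$, and (iv) follows.

(iii). Put $M=\sum_a(\omega_a/F)^2$. By~\eqref{eq:three}, $T(2)-M\ge2\tau^2F^{-2}e^{-2\beta}$. For $k\ge96$, use~\eqref{eq:local}, \eqref{eq:peak} and $(f(y_a)/F)^k\le(f(y_a)/F)^2$ to get $T(k)\le M+O(\beta e^{-3\beta})$, uniformly in $k$. Eventually this is less than $T(2)$.

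For $2\le k\le96$, Bernoulli's inequality gives
\[
f^k-\sum_af_a^k=f^k\sum_ap_a(1-p_a^{k-1})\le(k-1)f^{k-2}\sum_{a\ne b}f_af_b .
\]
Let $X$ have density proportional to $\sum_{a\ne b}f_af_b$. Integrating, and using $\sum_a(\omega_a/F)^k\le M$ and $(k-1)\sqrt{k/2}\le e^{2(k-2)}$, we obtain
\[
T(k)-M\le(T(2)-M)\cdot\E\big(e^2f(X)/F\big)^{k-2}.
\]
The law of $X$ is a mixture of Gaussians with means $\frac{a+b}2$, variance $\frac1{4\beta}$, and masses proportional to $\omega_a\omega_be^{-\beta(a-b)^2/2}$. It concentrates at the midpoints of pairs with $|a-b|=2$, and these are at distance $1$ from $\Sigma$. So $f(X)/F\to0$ in probability, and the expectation tends to $0$ at $k=96$. It equals $1$ at $k=2$ and is convex in $k$. Hence it is eventually at most $1$ on $[2,96]$.
\end{proof}

For Lemma~\ref{lem:pair} we need to know how $m_r$ depends on $\nu$. Below, $\norm{\cdot}_2$ and $\norm{\cdot}_4$ are norms of random variables.

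\begin{lemma}\label{lem:m}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $m_r(\nu,v)$ is jointly continuous in $\nu$ (weakly) and $v>0$.
\item For laws $\nu,\nu'$ with positive densities, $|m_r(\nu,v)-m_r(\nu',v)|^2\le C_rD(\nu\|\nu')$, where $C_r$ depends only on $r$.
\item On a compact interval of $k>0$ where $\int(\ln f)^4d\nu_{1/k}\le A^2$, the derivative of $k\mapsto m_1(\nu_{1/k},v)$ is $CA$-Lipschitz, with $C$ absolute.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi_v$ be the centered Gaussian density of variance $v$, and let $N_r(y)=\int\chi_r(\frac{y-x}{\sqrt v})\varphi_v(y-x)\,d\nu(x)$. This is linear in $\nu$. The density of $Y=V+\sqrt v\,z$ is $N_0$, and
\[
\hat\chi_r\triangleq N_r/N_0=\E[\chi_r(z)\mid Y=y],\qquad m_r=\int N_1N_r/N_0 .
\]
By Jensen's inequality, $\norm{\hat\chi_r(Y)}_4\le\norm{\chi_r(z)}_4$.

(i). Along a convergent sequence of pairs $(\nu,v)$, each $N_r$ converges pointwise, and $N_0$ converges in $L^1$ by Scheff\'e's lemma. For every Borel set $E$, H\"older's inequality gives $\int_E|N_1N_r|/N_0\le\norm{\chi_1}_4\norm{\chi_r}_4(\int_EN_0)^{1/2}$. The integrands are thus uniformly integrable and tight, so the integrals converge.

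In (ii) and (iii) we differentiate the integrand for fixed $y$ and bound the $L^1(dy)$ norm of the result. Fubini's theorem then justifies the differentiation of the integral.

(ii). Let $q,q'$ be the two densities, $q_t=(1-t)q+tq'$, and $\zeta_t=(q'-q)/q_t$. With $V\sim q_t$,
\[
\Big|\frac{dm_r}{dt}\Big|=\Big|\E\big[(\hat\chi_r(Y)z+\hat\chi_1(Y)\chi_r(z)-\hat\chi_1(Y)\hat\chi_r(Y))\,\zeta_t(V)\big]\Big|
\le3\norm{\chi_1}_4\norm{\chi_r}_4\norm{\zeta_t(V)}_2 .
\]
Moreover,
\[
\min\{t,1-t\}\,\norm{\zeta_t(V)}_2^2\le\int\frac{(q-q')^2}{q+q'}\le2\int(\sqrt q-\sqrt{q'})^2\le2D(\nu\|\nu').
\]
As $\min\{t,1-t\}^{-1/2}$ is integrable on $(0,1)$, the claim follows.

(iii). Let $V\sim\nu_{1/k}$ and $\zeta=\ln f(V)-\E\ln f(V)$, and let dots denote derivatives in $k$. Then $\dot N_r=N_0\E[\chi_r(z)\zeta\mid Y=y]$ and $\ddot N_r=N_0\E[\chi_r(z)(\zeta^2-\E\zeta^2)\mid Y=y]$. The first two derivatives of $N_1^2/N_0$ are
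\[
2\hat\chi_1\dot N_1-\hat\chi_1^2\dot N_0\qquad\text{and}\qquad
2(\dot N_1-\hat\chi_1\dot N_0)^2/N_0+2\hat\chi_1\ddot N_1-\hat\chi_1^2\ddot N_0 .
\]
By the inequalities of Jensen and H\"older, their $L^1$ norms are at most $C\norm\zeta_4$ and $C\norm\zeta_4^2$. Finally, $\norm\zeta_4^2\le4A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Write $c=c_i$ and $c'=c_j$, where $c\ge\frac12$ and $c\ge c'$. By Lemmas~\ref{lem:T}(ii) and~\ref{lem:m}(i), for each $r$,
\begin{equation}\label{eq:uniform}
m_r(\nu_x,v)\to m_r(\nu_*,v)\quad\text{uniformly for }(x,v)\text{ in compact subsets of }(0,\infty)^2 .
\end{equation}
We bound the two terms of $B_{ij}$ separately. All estimates are uniform in the pair.

\emph{The term $(c+c'-1)_+$.} Let $U\sim\nu_*$. The function $\hat U(y)=\E[U\mid U+\sqrt v\,z=y]$ is bounded and strictly increasing. The numbers $m_r(\nu_*,v)$ are the Hermite coefficients of
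\[
z\mapsto z+v^{-1/2}\big(\E U-\E_U\hat U(U+\sqrt v\,z)\big),
\]
where $\E_U$ averages over $U$ only. This function differs from $z$ by a bounded nonconstant function, so it is not affine. Hence for each $v$ some $m_r(\nu_*,v)$ with $r\ge2$ is nonzero. By continuity and compactness, there are $K$ and $\kappa>0$ with $\sum_{r=2}^Km_r(\nu_*,v)^2\ge2\kappa$ for all $v\in[\frac14,1]$.

By~\eqref{eq:uniform} and Lemma~\ref{lem:m}(ii), eventually all $s\in[\frac12,1]$ satisfy
\[
\kappa\le\sum_{r=2}^Km_r(\nu_c,sc)^2\le2\sum_{r\ge2}m_{r,i}(s)^2+CD_i .
\]
Multiplying by $1-|\rho_{ij}|\le1$ and integrating gives $1-|\rho_{ij}|\le C\Delta_{ij}$. By~\eqref{eq:minor}, $(c+c'-1)_+\le C\Delta_{ij}$.

\emph{The term $(c-c')^2$.} Put $\theta_x(v)=1-m_1(\nu_x,v)$ and $\theta(v)=1-m_1(\nu_*,v)$. The function $\theta$ is continuous and positive. For any fixed $s_0\in(0,\frac12]$, Lemma~\ref{lem:m}(ii) and the Cauchy--Schwarz inequality give
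\[
\Theta\triangleq\int_{s_0}^1|\theta_c(sc)-\theta_{c'}(sc')|\,\frac{ds}s\le C\sqrt{\Delta_{ij}} .
\]
It therefore suffices to show that $c-c'\le C\Theta$ for a suitable fixed $s_0$.

We first bound the estimation error at low noise. Let $\cY$ be a finite set with gaps at least $\frac32$. Let $y^*$ and $\hat V$ be its points nearest to $V$ and to $V+\sqrt v\,z$, respectively. Put $A=|V-y^*|$ and $N=V+\sqrt v\,z-y^*$. If $|N|<\frac34$ then $\hat V=y^*$, and otherwise $|\hat V-y^*|\le2|N|\le\frac83N^2$. Hence $\E(V-\hat V)^2\le C(\E A^2+\E A^4+v^2)$. Applying this with $\cY=\Sigma$, and with the set in Lemma~\ref{lem:T}(iv), gives
\begin{equation}\label{eq:small}
\theta(v)\le Cv,\qquad\theta_{c'}(sc')\le C(1/\beta+c')\quad\text{for }s\in[\tfrac12,1].
\end{equation}

Let $\kappa_1=\min_{[1/4,1]}\theta$, and fix $c_0\in(0,\frac14]$ so that $Cc_0\le\kappa_1/4$ for the constant in~\eqref{eq:small}. By the first bound in~\eqref{eq:small}, we can then fix $s_0\le\frac12$ and $\kappa_2>0$ so that $\theta(x)-\theta(s_0x)\ge\kappa_2$ for all $x\in[c_0,1]$.

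If $c'\le c_0$, then by~\eqref{eq:uniform} and~\eqref{eq:small}, eventually $\theta_c(sc)-\theta_{c'}(sc')\ge\kappa_1/2$ for $s\in[\frac12,1]$. So $\Theta$ is bounded below by a positive constant, as required.

If $c'>c_0$, a change of variables and~\eqref{eq:uniform} give
\begin{equation}\label{eq:shift}
\int_{s_0}^1\big(\theta_c(sc)-\theta_c(sc')\big)\frac{ds}s
=\int_{c'}^c\big(\theta_c(x)-\theta_c(s_0x)\big)\frac{dx}x\ge(\kappa_2-o(1))(c-c').
\end{equation}
It remains to replace $\theta_c(sc')$ by $\theta_{c'}(sc')$. For $v\in[s_0c_0,1]$, consider $k\mapsto\theta_{1/k}(v)$ on $[1,1/c_0]$. Its oscillation is $o(1)$ by~\eqref{eq:uniform}, and its derivative is $C$-Lipschitz by Lemmas~\ref{lem:T}(ii) and~\ref{lem:m}(iii). By Taylor's formula, the derivative is at most $o(1)/t+Ct$ in absolute value for every fixed $t\in(0,1]$. So it is $o(1)$, uniformly in $k$ and $v$. Thus $|\theta_c(v)-\theta_{c'}(v)|\le o(1)(c-c')$, and~\eqref{eq:shift} yields $\Theta\ge(\kappa_2-o(1))(c-c')$.
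\end{proof}

\end{document}
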